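\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Sh}{\widehat\Sigma}
\newcommand{\GCV}{\mathrm{GCV}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Remp}{\mathcal{R}_{\mathrm{empirical}}}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\title{Along a Level Curve: An Elementary Proof That\\ GCV Predicts Generalization Risk}
\author{Claude}
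\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does one need a formula for the risk of ridge regression in order to prove that generalized cross-validation (GCV) estimates it? Wei, Hu, and Steinhardt (2022) showed that a local Marchenko-Pastur law, with no further distributional assumption, makes GCV accurate at rate $N^{-1/2+o(1)}$. Their proof matches both quantities to such a formula by means of two analytic continuations. We give a short proof that needs neither the formula nor complex analysis. The deterministic side of the local law is constant along an explicit curve, and the slope of the random side along this curve is proportional to test risk minus rescaled training risk. One finite-difference identity shows that the slope is small. The argument also removes a lower bound on the ridge parameter and improves an exponent in the error term.
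\end{abstract}

\section{Introduction}\label{sec:intro}

In high dimensions, the training error of ridge regression can lie far below its test error. The GCV estimator \citep{craven78,golub79} corrects the training error by a factor computed from the data. \citet{wei22} found this correction to be accurate on neural representations of real images. Their main theorem explains why: GCV tracks the generalization risk as soon as a local Marchenko-Pastur law holds. The theorem places no condition on higher moments, on the dimension, or on the norm of the ground truth. How much machinery does such a statement require?

The original proof compares GCV and the risk separately to a deterministic expression, the \emph{omniscient risk estimate}. One comparison differentiates the local law in the ridge parameter $\lambda$. The other differentiates it in a parameter $t$ that deforms the covariance. Justifying these steps takes eleven lemmas. They continue an implicitly defined function to complex $t$ with Brouwer's theorem and the Schwarz lemma, bound inverses of non-normal complex matrices, and control derivatives with Cauchy's estimates and the Markov brothers' inequality.

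We instead move $\lambda$ and $t$ \emph{together}, along a curve on which the deterministic side of the local law does not change. The curve has a closed form, so there is no implicit function to continue. The random side is nearly constant along it, and its slope is the very difference we want to bound. By the Woodbury identity, its difference quotient has the form $a^\T(I+sB)^{-1}b$, and a binomial identity extrapolates any such function to $s=0$. The whole proof uses three short lemmas about real matrices.

\begin{remark}
The bound printed in Theorem~8 of \citet{wei22} drops an additive $1$ that is present in their Proposition~9, from which it is derived.\footnote{Numbers refer to the arXiv version of March 2022.} We keep this term. It makes no difference unless $\lambda$ is polynomially larger than every population eigenvalue, and in that range the bound without it can fail (Appendix~\ref{app:forms}).
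\end{remark}

\subsection{Related Work}

The closest work is \citet{wei22}, whose hypothesis and theorem we adopt; we use none of their lemmas. The hypothesis is modeled on the anisotropic law of \citet{knowles17}. Perturbing the resolvent by $t\Sigma$ to generate the risk, and recovering a derivative from approximate function values, are ideas that \citet{hastie22} applied to ridge regression. Our finite-difference step is a form of classical Richardson extrapolation.

Other analyses of GCV start from assumptions on the distribution. \citet{patil21} and \citet{stark26} treat linear images of independent coordinates in the proportional regime. \citet{misiakiewicz24} obtain multiplicative, non-asymptotic bounds from concentration properties of the features, and \citet{atanasov24} interpret the GCV factor as a squared $S$-transform for Gaussian data. Training and test risk have been compared directly before, through Stein's formula \citep[e.g.,][]{bellec23} or by leaving out samples (\citealp[Lemma~3.1]{stark26}; \citealp{young26}). These arguments rely on Gaussianity or on moment bounds, neither of which is assumed here. We know of no proof from the local law alone other than the original one.

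Finally, paths that preserve a deterministic equivalent are a familiar device. They underlie the method of characteristics for local laws (see \citealp{ma26}, and references there), the interpolation of \citet{cheng22}, and the equivalences between subsampling and ridge regularization of \citet{patil23}. In those works the random matrix or the sample changes along the path. Here the sample stays fixed, and only the penalty moves.

\section{Preliminaries}\label{sec:prelim}

\subsection{Ridge Regression and GCV}

Let $x_1,\dots,x_N\in\R^P$ be i.i.d.\ with second moment $\Sigma=\E[xx^\T]\neq0$, and let $y_i=\beta^\T x_i$. The matrix $X$ has rows $x_i^\T$, and $\Sh\coloneqq\frac1N X^\T X$. We write $\lambda_1,\dots,\lambda_P$ for the eigenvalues of $\Sigma$ and $\hat\lambda_1,\dots,\hat\lambda_N$ for those of $\frac1N XX^\T$. The second list contains every nonzero eigenvalue of $\Sh$.

For $\lambda>0$, the ridge estimator is $\hat\beta_\lambda=(\Sh+\lambda I)^{-1}\Sh\beta$. Its generalization and empirical risks are
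\begin{equation}\label{eq:risks}
\Risk(\hat\beta_\lambda)=u^\T\Sigma u,\qquad \Remp(\hat\beta_\lambda)=u^\T\Sh u,\qquad\text{where } u\coloneqq\beta-\hat\beta_\lambda=(I+\Sh/\lambda)^{-1}\beta.
\end{equation}
The GCV estimator is
\[
\GCV_\lambda\coloneqq\Bigl(\frac{\hat\kappa}{\lambda}\Bigr)^2\Remp(\hat\beta_\lambda),\qquad\text{where }\hat\kappa=\hat\kappa(\lambda)\coloneqq\Bigl(\frac1N\sum_{i=1}^N\frac1{\lambda+\hat\lambda_i}\Bigr)^{-1}.
\]

The dimension, the distribution, $\beta$, and $\lambda$ may all depend on $N$. An event holds \emph{with high probability} if, for each $D>0$, it fails with probability at most $N^{-D}$ once $N\ge N_D$. We write $A\lesssim B$ if $A\le CB$ with high probability for a constant $C$.

\subsection{The Effective Regularization}

The \emph{effective regularization} $\kappa=\kappa(\lambda)$ is the positive solution of
\begin{equation}\label{eq:kappa}
\kappa=\lambda+\varphi(1/\kappa),\qquad\text{where }\varphi(m)\coloneqq\frac1N\sum_{i=1}^P\frac{\lambda_i}{1+m\lambda_i}.
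\end{equation}
There is exactly one, because the right-hand side divided by $\kappa$ decreases strictly from $\infty$ to $0$. Implicit differentiation gives $\kappa'\coloneqq\partial\kappa/\partial\lambda=(1+\varphi'(1/\kappa)/\kappa^2)^{-1}$. Since $0\le-m\varphi'(m)\le\varphi(m)\le\Tr(\Sigma)/N$, we get
\begin{equation}\label{eq:chain}
1\;\le\;\kappa'\;\le\; q\coloneqq\frac\kappa\lambda\;\le\;\rho\coloneqq1+\frac{\Tr(\Sigma)}{N\lambda}.
\end{equation}

\section{A Level Curve Perspective on GCV}\label{sec:theory}

This section states the theorem, reduces it to two propositions, and explains the main idea. The propositions are proved in Appendix~\ref{app:proofs}.

\subsection{The Random Matrix Hypothesis}

Let $\Sigma_t$, $\Sh_t$, $\kappa_t(\cdot)$, and $\hat\kappa_t(\cdot)$ be the objects of Section~\ref{sec:prelim} for the deformed covariates $(I+t\Sigma)^{-1/2}x_i$. In particular, $\Sigma_t=\Sigma(I+t\Sigma)^{-1}$.

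\begin{hypothesis}[Local Marchenko-Pastur law]\label{hyp}
There is a deterministic $\eps=N^{-1/2+o(1)}$ such that, for all deterministic $t,\mu,v$ with $|t|<\frac12\op{\Sigma}^{-1}$, $\mu\in(\frac12\lambda,\frac32\lambda)$, and $v^\T\Sigma_tv\le1$, the bounds
\begin{align}
\Bigl|\frac1{\hat\kappa_t(\mu)}-\frac1{\kappa_t(\mu)}\Bigr|&\le\eps\,\frac{\sqrt{\kappa_t'(\mu)}}{\kappa_t(\mu)},\label{eq:averaged}\\
\Bigl|v^\T\bigl(I+\Sh_t/\mu\bigr)^{-1}v-v^\T\bigl(I+\Sigma_t/\kappa_t(\mu)\bigr)^{-1}v\Bigr|&\le\eps\,\frac{\sqrt{\kappa_t'(\mu)}}{\kappa_t(\mu)}\label{eq:local}
\end{align}
hold with high probability, with thresholds $N_D$ independent of $t,\mu,v$.
\end{hypothesis}

This is Hypothesis~7 of \citet{wei22} over $S=(\frac12\lambda,\frac32\lambda)$, except that we do not ask for a single event covering all $t$ and $\mu$.\footnote{Taking $\eps$ and $N_D$ independent of $v$ costs nothing. For fixed $a,D>0$, the bounds with $\eps=N^{-1/2+a}$ must eventually fail with probability at most $N^{-D}$ for every $(t,\mu,v)$, since otherwise the offending choices would form a deterministic sequence violating their hypothesis. Now let $a\to0$ and $D\to\infty$ slowly.}

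\subsection{The GCV Theorem}

\begin{theorem}[\citealp{wei22}]\label{thm}
If $\lambda>0$ and Hypothesis~\ref{hyp} holds, then
\[
\bigl|\GCV_\lambda-\Risk(\hat\beta_\lambda)\bigr|\lesssim N^{-\frac12+o(1)}\cdot\beta^\T\Sigma\beta\cdot\biggl[\frac{\op{\Sigma}}{\lambda}+\Bigl(1+\frac{\Tr(\Sigma)}{N\lambda}\Bigr)^{3/2}\biggr].
\]
\end{theorem}

Both sides are homogeneous of degree two in $\beta$ and vanish almost surely if $\beta^\T\Sigma\beta=0$. From here on we therefore assume $\beta^\T\Sigma\beta=1$. Set
\[
R\coloneqq\Risk(\hat\beta_\lambda),\qquad G\coloneqq q^2\,\Remp(\hat\beta_\lambda),\qquad\eta\coloneqq\eps\sqrt{\kappa'}.
\]
Thus $G$ is the GCV estimator with $\kappa$ in place of $\hat\kappa$. The main step compares $G$ to the risk.

\begin{proposition}\label{prop:main}
Under Hypothesis~\ref{hyp}, $\;|R-G|\lesssim N^{o(1)}\,\eta\,\bigl(q+\op{\Sigma}/\kappa\bigr)$.
\end{proposition}

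The remaining step exchanges $\kappa$ for $\hat\kappa$.

\begin{proposition}\label{prop:swap}
Under Hypothesis~\ref{hyp}, $\;|\GCV_\lambda-G|\lesssim\eta q+N\eps^2\rho\cdot\mathbf 1\{\eta>\tfrac12\}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm}]
Add the two bounds, using $q\le\rho$, $N\eps^2=N^{o(1)}$, and $\mathbf 1\{\eta>\frac12\}\le2\eta$:
\begin{equation}\label{eq:sum}
|\GCV_\lambda-R|\lesssim N^{o(1)}\,\eta\,\bigl(\rho+\op{\Sigma}/\kappa\bigr).
\end{equation}
By \eqref{eq:chain}, $\eta\le\eps\sqrt\rho$ and $\eta/\kappa\le\eps/\lambda$, which gives the claim.
\end{proof}

To see why Proposition~\ref{prop:main} should be true, note that the deformation by $t$ replaces $\varphi(m)$ with $\varphi(t+m)$. So we can add the same $s\ge0$ to $\lambda$ and to $\kappa$ in \eqref{eq:kappa}, provided $t$ makes up for the decrease in $1/\kappa$. This leads to the definitions
\begin{equation}\label{eq:curve}
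t_s\coloneqq\frac1\kappa-\frac1{\kappa+s},\qquad M_s\coloneqq I+t_s\Sigma+\frac{\Sh}{\lambda+s},\qquad H(s)\coloneqq\beta^\T M_s^{-1}\beta.
\end{equation}
The local law places $H(s)$ near $H_*\coloneqq\beta^\T(I+\Sigma/\kappa)^{-1}\beta$, \emph{which does not depend on $s$}. On the other hand, $M_0^{-1}\beta=u$, so
\[
-\kappa^2H'(0)=\kappa^2\,u^\T\Bigl(\frac{\Sigma}{\kappa^2}-\frac{\Sh}{\lambda^2}\Bigr)u=R-G.
\]
What has to be proved is that this nearly constant function has a small slope.

\section{Discussion}

The factor $(\kappa/\lambda)^2$ between training and test risk is the ratio of the speeds at which $1/(\lambda+s)$ and $1/(\kappa+s)$ move at $s=0$. This is why GCV can be justified without evaluating either risk. The proof also needs little of the hypothesis. It applies \eqref{eq:averaged} at one point and \eqref{eq:local} at $O(\sqrt{\log N})$ points, all with $t\ge0$, and when $\eta\le\frac12$ the rest is deterministic. The standing assumptions $\lambda\ge N^{-C}$ and $\E[x]=0$ of \citet{wei22} are not used. One more inequality lowers the exponent $3/2$ to $5/4$ (Corollary~\ref{cor}).

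The original route has two advantages. It establishes the omniscient risk formula, which is of independent interest and which we do not recover. Its differentiation step also loses only a power of $\log N$, where ours loses $\exp(O(\sqrt{\log N}))$. Both losses fall within the $N^{o(1)}$ of the theorem.

\appendix

\section{Analysis along the Level Curve (Proofs for Section~\ref{sec:theory})}\label{app:proofs}

We first prove a general extrapolation lemma and then take the two propositions in turn. Throughout, Hypothesis~\ref{hyp} is in force, $\beta^\T\Sigma\beta=1$, and $N$ is large.

\subsection{Extrapolating a Resolvent to Zero}

\begin{lemma}\label{lem:extrapolate}
Let $\psi(s)=a^\T(I+sB)^{-1}b$, where $\op{B}\le L$ and $L>0$. For an integer $k\ge1$, put $h\coloneqq(k\,2^{k+1}L)^{-1}$. Then
\[
|\psi(0)|\le2^k\max_{1\le j\le k}|\psi(jh)|+2^{-k^2}\|a\|_2\|b\|_2.
\]
\end{lemma}

\begin{proof}
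We use the classical identity of rational functions
\[
\sum_{j=0}^k(-1)^j\binom kj\frac1{1+jz}=\prod_{j=1}^k\frac{jz}{1+jz}.
\]
(For $z>0$ both sides equal $\int_0^1(1-x^z)^k\,dx$, by the binomial theorem and the Beta integral, respectively.) Substitute $z=hB$. Since $\op{jhB}\le2^{-k-1}$ for $j\le k$, all the inverses exist and each factor on the right has norm at most $2^{-k}$. Hence
\[
\Bigl|\sum_{j=0}^k(-1)^j\binom kj\psi(jh)\Bigr|\le2^{-k^2}\|a\|_2\|b\|_2.
\]
Isolating the term $j=0$ finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

Recall $t_s$, $M_s$, and $H$ from \eqref{eq:curve}, and set
\[
L\coloneqq\frac2\lambda+\frac{\op{\Sigma}}{\kappa^2}.
\]

\subsubsection{Auxiliary Lemmas}

The first lemma says that $H$ is nearly constant.

\begin{lemma}\label{lem:level}
For each deterministic $s\in[0,\frac1{2L}]$, with high probability $|H(s)-H_*|\le\eta/\kappa$. The thresholds $N_D$ do not depend on $s$.
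\end{lemma}

\begin{proof}
Let $t=t_s$ and $\mu=\lambda+s$. Hypothesis~\ref{hyp} covers this pair, since $s\le\lambda/4$ and $0\le t\le s/\kappa^2<\frac12\op{\Sigma}^{-1}$. The eigenvalues of $\Sigma_t$ are $\lambda_i/(1+t\lambda_i)$, so \eqref{eq:kappa} for $\Sigma_t$ reads $\kappa_t=\mu+\varphi(t+1/\kappa_t)$. As $t+1/(\kappa+s)=1/\kappa$, this equation is solved by $\kappa+s$. Using $\varphi'\le0$, we obtain
\[
\kappa_t(\mu)=\kappa+s\qquad\text{and}\qquad\kappa_t'(\mu)=\Bigl(1+\frac{\varphi'(1/\kappa)}{(\kappa+s)^2}\Bigr)^{-1}\le\kappa'.
\]
The right-hand side of \eqref{eq:local} is therefore at most $\eta/\kappa$. Take $v=(I+t\Sigma)^{-1/2}\beta$, for which $v^\T\Sigma_tv=\beta^\T\Sigma(I+t\Sigma)^{-2}\beta\le1$. The two quadratic forms in \eqref{eq:local} become
\[
\beta^\T\Bigl(I+t\Sigma+\frac{\Sh}{\lambda+s}\Bigr)^{-1}\beta=H(s)\qquad\text{and}\qquad\beta^\T\Bigl(I+t\Sigma+\frac{\Sigma}{\kappa+s}\Bigr)^{-1}\beta=H_*.\qedhere
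\]
\end{proof}

The case $s=0$ also bounds the size of $G$. Indeed, $\|\beta\|_2^2-H_*=\beta^\T\Sigma(\Sigma+\kappa I)^{-1}\beta\le1/\kappa$, so with high probability
\begin{equation}\label{eq:size}
\begin{aligned}
f&\coloneqq\beta^\T\Sh(\Sh+\lambda I)^{-1}\beta=\|\beta\|_2^2-H(0)\le(1+\eta)/\kappa,\\
G&=\kappa^2\beta^\T\Sh(\Sh+\lambda I)^{-2}\beta\le\kappa^2f/\lambda\le(1+\eta)\,q.
\end{aligned}
\end{equation}

The second lemma, which holds for every sample, puts the difference quotient of $H$ in the form required by Lemma~\ref{lem:extrapolate}.

\begin{lemma}\label{lem:quotient}
There are vectors $a,b$ and a matrix $B$ with $a^\T b=R-G$, $\|a\|_2\|b\|_2=R+G$, and $\op{B}\le L$, such that for all $s\in(0,\frac1{2L}]$,
\[
\kappa^2\,\frac{H(0)-H(s)}{s}=a^\T(I+sB)^{-1}b.
\]
\end{lemma}

\begin{proof}
Using $P\times P$ blocks, define
\[
W\coloneqq\begin{bmatrix}\Sigma^{1/2}/\kappa\\ \Sh^{1/2}/\lambda\end{bmatrix},\qquad
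J\coloneqq\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad
E\coloneqq\begin{bmatrix}I/\kappa&0\\0&I/\lambda\end{bmatrix}.
\]
Let $a\coloneqq\kappa Wu$, $b\coloneqq Ja$, and $B\coloneqq E+JWM_0^{-1}W^\T$. The claims about $a$ and $b$ follow from \eqref{eq:risks}. Since $M_0=I+\Sh/\lambda$,
\[
W^\T W=\frac{\Sigma}{\kappa^2}+\frac{\Sh}{\lambda^2}\preceq\Bigl(\frac{\op{\Sigma}}{\kappa^2}+\frac1\lambda\Bigr)M_0.
\]
Thus $\op{WM_0^{-1}W^\T}=\op{WM_0^{-1/2}}^2\le L-1/\lambda$. Together with $\op{E}=1/\lambda$, this gives $\op{B}\le L$.

Now put $D_s\coloneqq sJ(I+sE)^{-1}$. Then
\[
M_s-M_0=\frac{s\,\Sigma}{\kappa(\kappa+s)}-\frac{s\,\Sh}{\lambda(\lambda+s)}=W^\T D_sW
\qquad\text{and}\qquad
D_s^{-1}+WM_0^{-1}W^\T=\frac1sJ(I+sB).
\]
The last matrix is invertible because $\op{sB}\le\frac12$, so the Woodbury identity yields
\[
M_0^{-1}-M_s^{-1}=s\,M_0^{-1}W^\T(I+sB)^{-1}JWM_0^{-1}.
\]
Evaluate the quadratic form of each side at $\beta$, and recall that $M_0^{-1}\beta=u$.
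\end{proof}

\subsubsection{Completing the Proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $\psi(s)=a^\T(I+sB)^{-1}b$ be given by Lemma~\ref{lem:quotient}, let $k\coloneqq\lceil\sqrt{\log_2N}\rceil$, and let $h$ be as in Lemma~\ref{lem:extrapolate}. The points $0,h,\dots,kh$ are deterministic and lie in $[0,\frac1{2L}]$. By a union bound, the estimate of Lemma~\ref{lem:level} holds at all of them with high probability. On that event, $|\psi(jh)|\le2\kappa\eta/h$ for $1\le j\le k$, and Lemma~\ref{lem:extrapolate} gives
\[
|R-G|\le k\,4^{k+1}\,\eta\,\kappa L+\frac{R+G}{N}.
\]
We have $R+G\le|R-G|+2G$. Also $G/N\le2\eta q$, by \eqref{eq:size} and $\eta\ge\eps\ge1/N$. Hence
\[
\Bigl(1-\frac1N\Bigr)|R-G|\le k\,4^{k+1}\,\eta\,\Bigl(2q+\frac{\op{\Sigma}}{\kappa}\Bigr)+4\eta q.
\]
The proposition follows because $k\,4^{k+1}=N^{o(1)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:swap}}

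The case $\eta\le\frac12$ is routine and is handled as in \citet{wei22}. The case $\eta>\frac12$, which they do not discuss, can arise only when $\kappa/\lambda\ge N^{1-o(1)}$. We include it so that the theorem covers every $\lambda>0$.

\begin{proof}[Proof of Proposition~\ref{prop:swap}]
Suppose $\eta\le\frac12$. By \eqref{eq:averaged} at $t=0$ and $\mu=\lambda$, with high probability $|\kappa/\hat\kappa-1|\le\eta$. Then \eqref{eq:size} gives
\[
|\GCV_\lambda-G|=\bigl|(\hat\kappa/\kappa)^2-1\bigr|\,G\le6\eta G\le9\eta q.
\]

Suppose $\eta>\frac12$. Then $G\le3\eta q$ by \eqref{eq:size}, so it suffices to bound $\GCV_\lambda$. By Markov's inequality, each sample satisfies $\|x_i\|_2^2\le4\Tr(\Sigma)$ with probability at least $\frac34$. By Hoeffding's inequality, at least half of them do so, except with probability $e^{-N/8}$. Applying $(A^{-1})_{ii}\ge1/A_{ii}$ to the positive definite matrix $A=\frac1NXX^\T+\lambda I$, we find
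\[
\frac1{\hat\kappa}=\frac1N\Tr(A^{-1})\ge\frac1N\sum_{i=1}^N\frac1{\lambda+\|x_i\|_2^2/N}\ge\frac1{8\lambda\rho}.
\]
The definition of $\hat\kappa$ also shows that $\hat\kappa/(\lambda+\hat\lambda_i)\le N$ for every $i$. With \eqref{eq:size}, these bounds give
\[
\GCV_\lambda=\hat\kappa^2\beta^\T\Sh(\Sh+\lambda I)^{-2}\beta\le N\hat\kappa f\le24N\rho\,\frac{\eta}{q}\le48N\eps^2\rho,
\]
where the last step uses $\eta\le2\eta^2\le2\eps^2q$.
\end{proof}

This completes the proof of Theorem~\ref{thm}.

\section{Comparing Forms of the Bound}\label{app:forms}

Here we relate Theorem~\ref{thm} to the formal and informal statements in \citet{wei22}. Nothing in this appendix is needed for its proof.

\subsection{The Formal Statement}

Their Theorem~8 has the bracket $\op{\Sigma}/\lambda+(\Tr(\Sigma)/N\lambda)^{3/2}$, whereas their Propositions~9 and~10 add up to the bracket in Theorem~\ref{thm}. Since $(1+r)^{3/2}\le2(1+r^{3/2})$, Theorem~\ref{thm} implies the printed bound whenever the printed bracket is at least $N^{-o(1)}$. This includes all $\lambda\le N^{o(1)}\op{\Sigma}$.

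Some such restriction is necessary. Take $P=1$, $x\sim\mathcal N(0,1)$, $\beta=1$, and $\lambda=N$. With high probability, the scalar $\Sh$ satisfies $|\Sh-1|\le N^{-1/2}\log N$. On this event, uniformly in $t$ and $\mu$, both $1/\kappa_t(\mu)$ and $1/\hat\kappa_t(\mu)$ equal $1/\mu+O(N^{-3})$, and the left-hand side of \eqref{eq:local} is at most $|\Sh-1|/\mu+O(N^{-2})$. So the hypothesis holds, even on a single event, with $\eps=2N^{-1/2}\log N$. However, $R=(1+\Sh/N)^{-2}$ and $\GCV_\lambda=(1+O(N^{-2}))\,\Sh R$, whence
\[
\GCV_\lambda-R=\Sh-1+O(1/N).
\]
This is of order $N^{-1/2}$ by the central limit theorem, while the printed bound is $N^{-3/2+o(1)}$.

\subsection{The Informal Statement and a Smaller Exponent}

Their informal Theorem~2 gives the rate $N^{-1/2+o(1)}/\lambda$ for normalized data. The same example rules this out for very large $\lambda$. Our propositions yield it for every $\lambda\le1$.

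\begin{corollary}\label{cor}
Theorem~\ref{thm} holds with exponent $5/4$ in place of $3/2$. If in addition $\Tr(\Sigma)\le1$ and $\lambda\le1$, then $|\GCV_\lambda-\Risk(\hat\beta_\lambda)|\lesssim N^{-1/2+o(1)}\,\beta^\T\Sigma\beta/\lambda$.
\end{corollary}

\begin{proof}
By \eqref{eq:kappa}, the Cauchy-Schwarz inequality, and the formula for $\kappa'$,
\[
1=\Bigl(\frac\lambda\kappa+\frac1N\sum_{i=1}^P\frac{\lambda_i}{\kappa+\lambda_i}\Bigr)^2\le\lambda\rho\,\Bigl(\frac\lambda{\kappa^2}+\frac1N\sum_{i=1}^P\frac{\lambda_i}{(\kappa+\lambda_i)^2}\Bigr)=\frac{\lambda\rho}{\kappa\kappa'}.
\]
So $(\kappa')^2\le\kappa'q\le\rho$, which implies $\eta\le\eps\rho^{1/4}$ and $\eta q\le\eps\rho$. The first claim now follows from \eqref{eq:sum}.

For the second, we bound each term in Propositions~\ref{prop:main} and~\ref{prop:swap}. We have $\eta q\le\eps\rho\le2\eps/\lambda$ and $\eta\op{\Sigma}/\kappa\le\eps/\lambda$. If $\eta>\frac12$, then $\rho\ge\kappa'>(2\eps)^{-2}\ge2$ for large $N$. In that case $\rho\le2(\rho-1)\le2/(N\lambda)$, and so $N\eps^2\rho\le2\eps^2/\lambda$.
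\end{proof}

\end{document}
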